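\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LPri}{\tilde{\mu}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\loss}{loss}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Learning Optimal Forecast Aggregation\\ with More Signals than Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated forecast aggregation when Bayesian experts observe overlapping subsets of conditionally independent signals. Babichenko and Garber showed that an ignorant aggregator can learn the forecast based on \emph{all} the signals if the evidence matrix is injective. This requires at least as many experts as signals, and a rank condition is necessary in the worst case.

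We show that for discrete signals the worst case is confined to a set of measure zero. For \emph{every} evidence matrix and almost every distribution of the signals, an aggregator who knows neither can learn the optimal aggregation in polynomial time, even from two experts. The regret over $T$ periods is $O(K+\log(BT))$, where $K$ counts parameters (one per binary signal) and $B$ bounds the log-odds. The dependence on $K$ and $T$ is optimal. The algorithm reads $\tilde O(K^2)$ bits of each forecast. We prove that $\Omega(K)$ bits are necessary, and that lowering the exponent $2$ would improve on the Lagarias--Odlyzko threshold for random subset sum. We also characterize generic learnability when some signals are continuous, and determine up to a constant factor the long-run regret of every evidence matrix in dynamic environments.
\end{abstract}

\section{Introduction}

Two experts have each examined hundreds of pieces of evidence, some of which they share, and each reports one probability. Can a third party, who sees none of the evidence, learn to produce the forecast of someone who has examined all of it? We study this question in the framework of Babichenko and Garber \cite{BG}.

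\medskip\noindent
\textbf{What does the aggregator see?}
In each period he sees the experts' posterior probabilities of a binary event. He announces his own forecast and then sees the outcome. He is not told the prior, the distribution of the evidence, or who observes what.

\medskip\noindent
\textbf{With whom does he compete?}
His logarithmic loss is compared with that of a Bayesian who knows the model and observes all the evidence.

\medskip\noindent
\textbf{What is the difficulty?}
Shared evidence should be counted once. A forecast merges an expert's shared and private evidence into a single number, and the aggregator has to undo the double counting.

\subsection{Partial evidence with many signals}

There are $n$ experts and $m$ conditionally independent signals, and the evidence matrix $A\in\{0,1\}^{n\times m}$ records who observes which signal. The experts' log-odds give $n$ linear equations in the $m$ log-likelihood ratios of the signals. The optimal forecast depends on the sum of these unknowns.

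For injective $A$ the equations determine the sum, and \cite{BG} learn the right linear rule with regret $\tilde O(n\sqrt T)$ divided by the least singular value of $A$. If the all-ones vector is outside the row space of $A$, they construct an information structure on which every aggregator has linear regret. This happens already when two experts have one shared signal and one private signal each. Forecasters usually have far more pieces of evidence than there are forecasters, so this suggests that optimal aggregation is out of reach in the case of most interest. We show that for discrete evidence the typical answer is the opposite.

\subsection{Summary of Results}

Our main result, Theorem \ref{th:main}, concerns a static environment with discrete signals. It assumes nothing about $A$. It assumes only that $K$ parameters of the signals satisfy no rational linear relation, which holds almost everywhere. For binary signals $K=m$. The regret is at most $6K+2\ln(BT)+6$, whatever the number of experts, and the algorithm runs in polynomial time. Thus the aggregator learns in about $m$ periods, although there are $2^m$ forecast profiles and he may never see one twice. Proposition \ref{pro:regret} shows that the order $K+\ln T$ is optimal.

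The theorem relies on the forecasts being accurate, as they are in the model of \cite{BG}. It gives no guarantee for forecasts rounded to a few digits. Proposition \ref{pro:bits} shows that high accuracy is required by the task, whichever algorithm is used.

Theorem \ref{th:mixed} allows both discrete and continuous signals and gives an exact criterion for learning. A rank condition is needed only on the columns of $A$ that lie in the span of the continuous ones. Theorem \ref{th:dyn} treats the dynamic environment. There the long-run regret per period has the order of $\delta^2$, where $\delta$ is the sup-norm distance from the all-ones vector to the row space of $A$.

\begin{table}[h]
\centering\small
\caption{When the optimal aggregation can be learned.}
\medskip
\begin{tabular}{llll}
\toprule
Environment & Signals & Positive result of \cite{BG} & This paper\\
\midrule
static & discrete, generic & injective $A$ & every $A$\\
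static & mixed, generic & injective $A$ & if and only if \eqref{eq:star} holds\\
dynamic & arbitrary & injective $A$, known prior & regret $\Theta(\delta^2)$ per period\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

We regard the real line as a vector space over $\Q$. The change in an expert's log-odds between two periods is an integer combination of the parameters of her signals. Over $\R$ this is one equation, but over $\Q$ it is one equation for each parameter. Lattice reduction finds the rational relations among the observed changes in polynomial time.

These relations describe the hidden signals only up to an unknown change of basis. We do not try to recover the signals. Instead we look for a certificate that splits a change in the forecast profile into pieces, each of which is entirely visible to a single expert. Such a certificate gives the change in the optimal log-odds \emph{exactly}. A symmetrization argument, based on conditional independence, shows that in expectation a certificate is missing in only $O(K)$ periods, however long the process runs and however rare some signal values are. The outcomes are then used to fit just two real numbers.

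\subsection{Related Literature}

\subsubsection{Forecast aggregation}
The closest work is \cite{BG}. It builds on the ignorant aggregator of \cite{ABS} and on the partial information model of \cite{SPU}. Lin and Chen \cite{LC} show that arbitrarily correlated experts require exponentially many samples, while conditionally independent experts require few. Guo, Li and Mu \cite{GLM} compete with the best function of the forecast profile by running a separate learner for each profile; in our setting there are exponentially many profiles. Frongillo, Monroe, Neyman and Waggoner \cite{FMNW} remove double counting by asking the experts additional questions, whereas we use the forecasts alone. In their additive model the worst-case error of a linear rule is governed by the largest deviation of its weights from $1$, which parallels our $\delta$.

The idea that beliefs or prices generically reveal finite private information is due to Radner \cite{Radner} and to Geanakoplos and Polemarchakis \cite{GP}. There the observer knows the information structure and faces no computational constraint.

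\subsubsection{Machine learning and lattice reduction}
Finding integer relations by lattice reduction goes back to \cite{LLL}, and Lemma \ref{lem:lll} follows the method used for subset sum in \cite{LO,Frieze}. This method has since solved several noiseless inference problems \cite{GKZ,ZSWB}. The reports of one expert resemble an instance of the hidden subset sum problem \cite{NS,CG}, where one recovers unknown weights and uniformly random bits. Our signals have arbitrary distributions and need not be recoverable within the horizon. Charging abstentions to increases of a dimension is familiar from \cite{LLW}. The Bayesian mixtures that we use are standard in online logistic regression \cite{KN,FKLMS}.

\section{Model}

The state is $\omega\in\{0,1\}$, with prior $\mu=\Pro(\omega=1)\in(0,1)$ and prior log-odds $\LPri=\ln\frac{\mu}{1-\mu}$. The signals $s_1,\dots,s_m$ are independent given $\omega$. Let $y_j$ be the log-likelihood ratio of $s_j$ for state $1$ against state $0$; we assume that it is finite. Expert $i\in[n]$ observes the signals in $A_i\subseteq[m]$ and reports her posterior $F_i$. The matrix $A$ has $A(i,j)=1$ exactly when $j\in A_i$, and its columns are $a_1,\dots,a_m$. Every signal is observed by someone, so $a_j\ne0$.

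Write $\sigma(u)=1/(1+e^{-u})$. By Bayes' rule $F_i=\sigma(z_i)$, and the optimal forecast is $r^*=\Pro(\omega=1\mid s_1,\dots,s_m)=\sigma(L)$, where
\begin{equation}\label{eq:bayes}
z=\LPri\one_n+Ay,\qquad L=\LPri+\one_m\cdot y .
\end{equation}

Periods $t=1,\dots,T$ are independent and share the matrix $A$. In the \emph{static} environment they also share the law $C$ of $(\omega,s_1,\dots,s_m)$. In the \emph{dynamic} environment the laws $C_t$ form an arbitrary sequence. The aggregator sees $F_t$, forecasts $r_t$, and then sees $\omega_t$. He is \emph{prior-aware} if he is told the current prior, and \emph{prior-ignorant} otherwise. His loss is $l(r,\omega)=-\omega\ln r-(1-\omega)\ln(1-r)$, which is convex and $1$-Lipschitz in the log-odds of $r$. His regret is
\begin{equation}\label{eq:regret}
R(T)=\sum_{t=1}^T\E\big[l(r_t,\omega_t)-l(r_t^*,\omega_t)\big]\ \ge\ 2\sum_{t=1}^T\E(r_t-r_t^*)^2,
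\end{equation}
where the inequality is Pinsker's. An aggregator \emph{reads $b$ bits} if his guarantee holds when each $z_{t,i}$ is replaced by any approximation within $2^{-b}$.

\begin{definition}
Signal $j$ is \emph{discrete, of dimension $k_j$}, if
\[
y_j=c_j+\theta_j\cdot x_j,
\]
where $c_j\in\R$ and $\theta_j\in\R^{k_j}$ are constants and $x_j=x_j(s_j)\in\{-M,\dots,M\}^{k_j}$. We write $K=\sum_jk_j$, and concatenate the \emph{blocks} $\theta_j$ and $x_j$ into $\theta\in\R^K$ and $x\in\Z^K$. Signal $j$ is \emph{continuous} if in each state $y_j$ has a density that is positive on $\R$ and at most $\phi$.
\end{definition}

Any signal with $k+1$ values is discrete of dimension $k$, with $M=1$: let $x_j$ consist of the indicators of $k$ of the values. The dimension can be much smaller. For instance, a binomial count has dimension $1$. In the static environment, $B$ denotes a positive integer with
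\[
|\LPri|+\sum_{j\text{ discrete}}\max|y_j|+\sum_{j\text{ continuous}}\E|y_j|\le B .
\]

\begin{definition}
A vector $\alpha\in\R^N$ is \emph{generic} if its entries are linearly independent over $\Q$. For $\gamma\in(0,1]$, it is \emph{$\gamma$-generic} if
\[
|\alpha\cdot v|\ge\gamma\,(3\|v\|_\infty)^{-N-2}\qquad\text{for all nonzero }v\in\Z^N .
\]
An information structure has these properties when its vector $\theta$ does.
\end{definition}

\begin{lemma}\label{lem:generic}
Suppose that each entry of $\alpha$ has density at most $\phi$ given the preceding entries. Then $\alpha$ is $\gamma$-generic with probability at least $1-\phi\gamma$. The same holds if $\alpha$ is a fixed $\gamma$-generic vector followed by such random entries.
\end{lemma}

The proof is in Appendix \ref{ap}. Hence almost every $\theta$ is $\gamma$-generic for some $\gamma$. For signals with given finite sets of values, $\theta$ and the laws in state $0$ are smooth coordinates for the laws in both states, so the same is true of almost every information structure. Our running times depend on $\gamma$ only through $\log(1/\gamma)$. An exponentially small random perturbation of an arbitrary $\theta$ is therefore enough for polynomial time.

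\section{Results}

\subsection{Static Environment}

\begin{example}\label{ex}
Consider three symmetric binary signals and the matrix
\[
A_0=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix}.
\]
In the impossibility example of \cite{BG} each signal has accuracy $3/4$, so flipping it multiplies the odds by $9$. The profiles $(0,1,0)$ and $(1,0,1)$ then produce the same forecasts. Change the accuracies to about $0.75$, $0.76$ and $0.77$, so that the three factors are $9$, $10$ and $11$. Passing from the first profile to the second now multiplies the experts' odds by $9/10$ and $11/10$. The optimal odds are multiplied by $99/10$, since the shared factor $1/10$ is counted once. The aggregator cannot infer this from these two ratios, which are equally consistent with a shared factor $1/5$. He has to learn which factors are shared.
\end{example}

\begin{theorem}\label{th:main}
Let all signals be discrete, let $\theta$ be generic, and let $A$ be any evidence matrix. In the static environment, a prior-ignorant aggregator who knows only $T$ and $B$ can guarantee
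\[
R(T)\le 6K+2\ln(BT)+6 .
\]
Up to an additive constant, a deterministic algorithm attains this bound in each of the following cases.
\begin{enumerate}
\item[(a)] The forecasts are rational and are given exactly. The time is polynomial in $B$ and the length of the input.
\item[(b)] The structure is $\gamma$-generic and the aggregator also knows $K,M,\gamma$. He reads
\[
b=O\big(K^2\log(2KM)+\log(T/\gamma)\big)
\]
bits, and the time is polynomial in $n,b,B,T$.
\end{enumerate}
\end{theorem}

Upper bounds on $K$, $M$ and $1/\gamma$ can replace their values in (b). The next two propositions show that there is little room for improvement, even for two experts.

\begin{proposition}\label{pro:regret}
Let $K\ge3$. Every aggregator has regret $\Omega(\min\{T,K+\ln T\})$ on some generic discrete structure of dimension at most $K$ with $A=A_0$, $\mu=\frac12$, $M=1$ and $B=9$.
\end{proposition}

The \emph{$(k,b)$ subset sum problem} is to distinguish $(w,\,w\cdot\chi\bmod 2^b)$ from a uniformly random element of $\Z_{2^b}^{k+1}$, where $w\in\Z_{2^b}^k$ and $\chi\in\{0,1\}^k$ are uniform \cite{IN}. Lattice reduction solves it in polynomial time when $b$ is of order $k^2$ \cite{LO,Frieze}. We know of no polynomial-time algorithm for $b=k^{2-\varepsilon}$.

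\begin{proposition}\label{pro:bits}
There is $c>0$ such that the following holds for all large $k$. Suppose that an aggregator reads $b$ bits and guarantees $R(T)\le cT$ on all $\gamma$-generic discrete structures with $A=A_0$, $K=2k+3$, $M=k^2$, $\gamma=k^{-3}$ and $B=9$. Then the $(k,b)$ subset sum problem can be solved with advantage $c$, using one run of the aggregator and additional time polynomial in $k,b,T$. Moreover $b>k/2$, whatever the aggregator's running time.
\end{proposition}

We now allow continuous signals. Let $H\subseteq\R^n$ be the span of their columns, and let $J=\{j:a_j\in H\}$. The set $J$ consists of the continuous signals and of the discrete signals that they can mask. Consider the condition
\begin{equation}\label{eq:star}
\text{there is }h\in\R^n\text{ with }h\cdot a_j=1\text{ for all }j\in J. \tag{$\star$}
\end{equation}
It holds if $A$ is injective, and it holds vacuously if all signals are discrete.

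\begin{theorem}\label{th:mixed}
Consider a static environment in which each signal is discrete or continuous and no $y_j$ is constant.
\begin{enumerate}
\item[(a)] If \eqref{eq:star} holds and $\theta$ is $\gamma$-generic, then a prior-ignorant aggregator who knows only $m,K,M,B,\phi,\gamma,T$ can guarantee
\[
R(T)=O\big(d^2\ln(dM)+d\ln(BT)\big),\qquad d=n+K+1 .
\]
The algorithm is randomized. The number of bits it reads is polynomial in $n,m,K$ and the logarithms of $M,B,\phi,1/\gamma,T$. Its time is polynomial in these quantities and the length of the input.
\item[(b)] If \eqref{eq:star} fails, then every aggregator has regret linear in $T$, even one who knows $A$ and $C$.
\end{enumerate}
\end{theorem}

\subsection{Dynamic Environment}

When the structure is arbitrary in each period, there are no fixed parameters to exploit. The relevant quantity is then
\[
\delta(A)=\min_{h\in\R^n}\max_{j\in[m]}|h\cdot a_j-1|\in[0,1].
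\]

\begin{theorem}\label{th:dyn}
Let $\delta=\delta(A)$ for a prior-aware aggregator, and $\delta=\delta([A\ \one_n])$ for a prior-ignorant one. In the dynamic environment, a randomized polynomial-time aggregator who does not know $A$ can guarantee
\[
R(T)\le45\,\delta^2T+O\big(n^2\ln(2n)+n\ln T\big).
\]
Every aggregator, even one who knows $A$, has $R(T)\ge c\,\delta^2T$ on some sequence of structures. Here $c>0$ is an absolute constant.
\end{theorem}

\begin{remark}
We have $\delta(A)=0$ exactly when $\ker A$ is orthogonal to $\one_m$, which covers the case left open in \cite{BG}. If the entries of $A$ are independent fair bits, then $h=\frac2n\one_n$ and Hoeffding's inequality give $\delta(A)^2\le\frac2n\ln\frac{2m}{\eta}$ with probability at least $1-\eta$. For such matrices the long-run regret per period is small even when $m$ is nearly exponential in $n$.
\end{remark}

\section{Proofs}

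We first set up two tools. We then prove the three theorems, and finally the two propositions. Table \ref{tb} collects the main notation.

\begin{table}[h]
\centering\small
\caption{Notation.}\label{tb}
\medskip
\begin{tabular}{ll}
\toprule
$z_t\in\R^n$ & The experts' log-odds in period $t$ (observed).\\
$L_t\in\R$ & The optimal log-odds (hidden).\\
$x_t\in\Z^K$ & The statistics of the discrete signals (hidden).\\
$v^j$ & The vector that equals $v$ on block $j$ and is zero elsewhere.\\
$X_t$, $U_t$ & Rational spans of the changes in $x$ and in $z$ up to period $t$.\\
$V_{t,i}$ & Rational span of the changes in expert $i$'s log-odds.\\
$E_{t,i}$ & Vectors of $U_t$ certified to be entirely visible to expert $i$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Translation of the problem to linear algebra over $\Q$}

For $v\in\Q^K$ let $P_iv=\sum_{j\in A_i}v^j$, and define the $\Q$-linear map
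\[
\Phi(v)=\sum_j(\theta\cdot v^j)\,a_j=(\theta\cdot P_iv)_{i\in[n]},
\]
where the sums run over discrete signals. If all signals are discrete, \eqref{eq:bayes} gives
\begin{equation}\label{eq:diff}
z_t-z_\tau=\Phi(x_t-x_\tau),\qquad L_t-L_\tau=\theta\cdot(x_t-x_\tau).
\end{equation}
Genericity says that $v\mapsto\theta\cdot v$ is injective on $\Q^K$. The next lemma, proved in Appendix \ref{ap}, lets us compute with such numbers without knowing $\theta$.

\begin{lemma}\label{lem:lll}
Let $\alpha\in\R^N$ be $\gamma$-generic, and let $\zeta_1,\zeta_2,\dots$ be numbers of the form $\alpha\cdot v$ with $v\in\Z^N$ and $\|v\|_\infty\le M$. Suppose that we are given $N,M,\gamma$ and the $\zeta_r$ within $2^{-b}$, for a suitable $b=O(N^2\log(2NM)+\log(1/\gamma))$. Then in polynomial time we can select greedily from the $\zeta_r$ a basis of their rational span, and compute the exact coordinates of each $\zeta_r$ in it. Every number of the above form in this span has coordinates that are ratios of integers of absolute value at most $(NM)^N$.
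\end{lemma}

\subsection{Bayesian mixtures}\label{sec:mix}

Consider forecasting rules indexed by $w$, with a prior $\pi$ and total losses $\loss(w)$. Their \emph{mixture} averages their forecasts, weighting each rule by $\pi$ and by the likelihood it gave to the past states. Its total loss telescopes to $-\ln\int e^{-\loss(w)}d\pi(w)$. By Jensen's inequality, on every sequence and for every set $S$ of positive mass,
\begin{equation}\label{eq:mix}
\text{loss of the mixture}\ \le\ \ln\frac1{\pi(S)}+\E_{w\sim\pi}[\loss(w)\mid w\in S].
\end{equation}

Suppose that $\pi$ is uniform on $[-W,W]^d$ and that the rules' log-odds are affine in $w$. The weights then have density proportional to $e^{-f}$, where $f$ is an explicit convex function with some Lipschitz constant $\Lambda$. Such a density on a cube can be sampled within total variation $\eta$ in time polynomial in $d$, $\log(2+W\Lambda)$ and $1/\eta$ \cite{LV}. So in polynomial time we obtain $\hat p\in[0,1]$ that is within $1/T$ of the mixture's forecast with probability at least $1-T^{-2}$. We report $(\hat p+1/T)/(1+2/T)$. If the estimate is good, this loses at most $2/T$ more than the mixture. It never loses more than $\ln(T+2)$. The implementation therefore adds $O(1)$ to the regret.

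\subsection{Proof of Theorem \ref{th:main}}

\subsubsection{Certificates}
After seeing $z_t$ the aggregator forms the rational vector spaces
\begin{align*}
U_t&=\spn_\Q\{z_\tau-z_1:\tau\le t\}\subseteq\R^n,\\
V_{t,i}&=\{u_i:u\in U_t\}\subseteq\R,\\
E_{t,i}&=\{u\in U_t:u_k\in V_{t,i}\text{ for all }k\in[n]\}.
\end{align*}
By \eqref{eq:diff}, $U_t=\Phi(X_t)$, where $X_t=\spn_\Q\{x_\tau-x_1:\tau\le t\}$. We say that period $t$ is \emph{linked} to a period $\tau<t$ if
\begin{equation}\label{eq:link}
z_t-z_\tau=u^{(1)}+\dots+u^{(n)}\quad\text{for some }u^{(i)}\in E_{t,i}.
\end{equation}
This condition involves only the observed forecasts.

\begin{lemma}\label{lem:sound}
Every decomposition \eqref{eq:link} satisfies $L_t-L_\tau=\sum_{i=1}^nu^{(i)}_i$.
\end{lemma}

\begin{proof}
If $\Phi(v)=0$, then $P_kv=0$ for all $k$ by genericity. Every signal is observed by someone, so $v=0$. Thus $\Phi$ is injective.

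Let $u=\Phi(v)\in E_{t,i}$. For each $k$ there is $v'\in\Q^K$ with $\theta\cdot P_kv=\theta\cdot P_iv'$. By genericity $P_kv=P_iv'$, so $v$ vanishes on the blocks in $A_k\setminus A_i$. This holds for every $k$, so $v=P_iv$ and $\theta\cdot v=u_i$.

Now write $u^{(i)}=\Phi(v^{(i)})$. Injectivity gives $x_t-x_\tau=\sum_iv^{(i)}$. Hence $L_t-L_\tau=\sum_i\theta\cdot v^{(i)}=\sum_iu^{(i)}_i$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $v=x_t-x_\tau$. If $v^j\in X_t$ for every $j$, then $t$ is linked to $\tau$.
\end{lemma}

\begin{proof}
The vector $\Phi(v^j)=(\theta\cdot v^j)a_j$ lies in $U_t$. Let $i$ be an expert who observes signal $j$. Each coordinate of this vector is zero or equals its $i$th coordinate, so the vector lies in $E_{t,i}$. Summing over $j$ gives \eqref{eq:link}.
\end{proof}

\subsubsection{Certificates are rarely missing}
For $a\in\{0,1\}$ let $\tau_a$ be the first period with state $a$. Call period $t$ \emph{blind} if it is not linked to any $\tau_a<t$.

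\begin{lemma}\label{lem:blind}
For every horizon, the expected number of blind periods is at most $8K+4$.
\end{lemma}

\begin{proof}
Condition on the sequence of states and fix $a$. Let $\xi_1,\xi_2,\dots$ be the vectors $x_t$ of the periods with state $a$, in order. They are i.i.d., and each has independent blocks.

For $r\ge3$ let $\mathcal A_r$ be the rational affine hull of $\xi_2,\dots,\xi_{r-1}$, and let $Y_r=\mathcal A_r-\mathcal A_r$ be its direction space. Both $\xi_1$ and $\xi_r$ are independent of $\mathcal A_r$, so
\[
p_r:=\Pro(\xi_r\notin\mathcal A_r)=\Pro(\xi_1\notin\mathcal A_r).
\]
Each event $\xi_r\notin\mathcal A_r$ raises the dimension of the hull by one. Therefore $\sum_{r\ge3}p_r\le K$. For $D=\xi_r-\xi_1$ we also have $\Pro(D\notin Y_r)\le2p_r$.

Condition on $Y_r$. The blocks of $D$ are independent and symmetric. Let $\mathcal B$ be the event that $D^j\notin Y_r$ for some $j$. On $\mathcal B$, reverse the sign of the first such block. This does not change which block is first, so it is a measure-preserving involution of $\mathcal B$. The vector $D$ and its image differ by $2D^j\notin Y_r$, so at most one of them lies in $Y_r$. Averaging over $Y_r$ gives
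\[
\Pro(\mathcal B)\le2\,\Pro(D\notin Y_r)\le4p_r .
\]

Let $t$ be the period of $\xi_r$. Since $Y_r\subseteq X_t$, Lemma \ref{lem:complete} shows that outside $\mathcal B$ period $t$ is linked to $\tau_a$. Counting also $r=1,2$, the expected number of blind periods with state $a$ is at most $4K+2$.
\end{proof}

\subsubsection{The algorithm and its regret}
In a blind period the aggregator forecasts $\frac12$. Otherwise he assigns period $t$ to the smallest $a$ such that $t$ is linked to $\tau_a<t$, and computes $\Delta_t=L_t-L_{\tau_a}$ by Lemma \ref{lem:sound}. On the periods assigned to $a$ he runs the mixture of the rules
\[
r_t=\sigma(c+\Delta_t),\qquad c\in\tfrac1T\Z\cap[-B,B],
\]
with a uniform prior. There are at most $3BT$ rules, and one of them has $|c-L_{\tau_a}|\le\frac1{2T}$. That rule loses at most $\frac1{2T}$ more than $r_t^*$ in each period assigned to $a$. Inequality \eqref{eq:mix} holds on every sequence, so it applies although the assignment and $L_{\tau_a}$ are random. With Lemma \ref{lem:blind} we obtain
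\[
R(T)\le(8K+4)\ln2+2\ln(3BT)+\tfrac12\le6K+2\ln(BT)+6 .
\]

\subsubsection{Running time}
Suppose that we know the coordinates of all the numbers $z_{\tau,i}-z_{1,i}$, $\tau\le t$, with respect to some rationally independent reals $\beta_1,\beta_2,\dots$. Then Gaussian elimination over $\Q$ computes $U_t$, $V_{t,i}$ and $E_{t,i}$, decides \eqref{eq:link}, and gives the coordinates of $\Delta_t$, all in polynomial time.

In case (a) the numbers $\exp(z_{\tau,i}-z_{1,i})$ are known positive rationals. Factor refinement \cite{BDS} finds in polynomial time pairwise coprime integers $g_r>1$ such that each numerator and denominator is a product of powers of the $g_r$. The numbers $\beta_r=\ln g_r$ are rationally independent, and the exponents are the required coordinates. We can then evaluate $\Delta_t$ within $1/T$.

In case (b) we apply Lemma \ref{lem:lll} with $\alpha=\theta$ and $2M$ in place of $M$. By \eqref{eq:diff} and the last statement of that lemma, the coordinates of $\Delta_t$ are at most $(2KM)^K$ in absolute value. So $\Delta_t$ is evaluated with error at most $K(2KM)^K2^{1-b}\le1/T$.

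In both cases these errors add at most $1$ to the regret. Computing the finite mixtures so that $r_t$ and $1-r_t$ have relative error at most $\frac1{2T}$ takes time polynomial in $B$ and $T$, and adds $O(1)$. \qed

\subsection{Proof of Theorem \ref{th:mixed}}

For part (a), the aggregator first finds $H$ and then removes the continuous signals by projecting along it.

\subsubsection{Finding $H$}
In the first $K+2$ periods he forecasts $\frac12$, at a cost of $O(d)$. Let $\alpha$ consist of $\theta$ followed by the numbers $y_{t,j}-y_{1,j}$, for continuous $j$ and $2\le t\le K+2$. Given the states and $y_1$, these numbers are independent and have densities at most $\phi$. By Lemma \ref{lem:generic}, $\alpha$ is $\gamma'$-generic for $\gamma'=\min\{\gamma,1/(\phi T^2)\}$, except with probability $T^{-2}$.

We impose a time limit on all computations and forecast $\frac12$ if one fails. No forecast loses more than $\ln(T+2)$, so the exceptional event costs $O(1)$. Assume from now on that it does not occur.

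For $2\le t\le K+2$, each coordinate of $z_t-z_1$ is an integer combination of the entries of $\alpha$, with coefficients bounded by $2M$. By Lemma \ref{lem:lll} the aggregator can compute
\[
G_t=\big\{q\in\Q^n:\ q\cdot(z_t-z_1)\in\spn_\Q\{z_{\tau,i}-z_{1,i}:\tau<t,\ i\in[n]\}\big\}.
\]
For continuous $j$, the entry $y_{t,j}-y_{1,j}$ has coefficient $q\cdot a_j$ in $q\cdot(z_t-z_1)$ and does not occur in earlier periods. Genericity of $\alpha$ therefore gives $G_t\subseteq H^\perp$.

Conversely, if $q\perp H$ then $q\cdot(z_\tau-z_1)=q\cdot\Phi(x_\tau-x_1)$ for all $\tau$. One of the $K+1$ vectors $x_t-x_1$, $2\le t\le K+2$, lies in the rational span of its predecessors. For that $t$ we get $G_t=H^\perp\cap\Q^n$. So the largest $G_t$ reveals $H$.

Take the reduced row echelon basis of this space, and multiply each row by its least common denominator. This gives an integer matrix $Q$ with kernel $H$. Since $H$ is spanned by $0/1$ vectors, Cramer's rule bounds the entries of $Q$ by $n!$.

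\subsubsection{Regression on the hidden signals}
Let $x'_t$ be $x_t-x_1$ with the blocks in $J$ set to zero. Then
\[
Q(z_t-z_1)=\sum_{j\notin J}(\theta_j\cdot x'_{t,j})\,Qa_j .
\]
We have $Qa_j\neq0$ for $j\notin J$. By genericity, the right side is an injective $\Q$-linear function of $x'_t$. Its coordinates have the form $\theta\cdot v$ with integer $v$ and $\|v\|_\infty\le2Mn\cdot n!$. Thus Lemma \ref{lem:lll} reveals all rational linear relations among $x'_1,\dots,x'_t$.

The aggregator selects greedily the periods $t_1<t_2<\cdots$ whose vectors $x'_{t_r}$ form a basis, and computes the coordinates $q_t\in\Q^K$ of $x'_t$ in that basis, padded with zeros. He knows $q_t$ before forecasting in period $t$. By Cramer's rule, $\|q_t\|_\infty\le(2KM)^K$.

Choose $h$ as in \eqref{eq:star} with $\|h\|_\infty\le n!$, again by Cramer's rule. The residual
\[
e_t:=L_t-h\cdot z_t=(1-h\cdot\one_n)\LPri+\sum_{j\notin J}(1-h\cdot a_j)\,y_{t,j}
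\]
satisfies $|e_t|\le(1+n\cdot n!)B$, and $e_t-e_1$ is a fixed linear function of $x'_t$. Therefore $L_t=w\cdot f_t$ for all $t$, where
\[
f_t=(z_t,\,1,\,q_t)\in\R^d,\qquad w=\big(h,\ e_1,\ (e_{t_r}-e_1)_r\big),
\]
and $w$ is padded with zeros. We have $\|w\|_\infty\le W:=2(1+n\cdot n!)B$ and $\E\|f_t\|_1\le Z:=nB+1+K(2KM)^K$.

In the remaining periods the aggregator runs the mixture of the rules $\sigma(w'\cdot f_t)$, with $w'$ uniform on $[-W,W]^d$. Apply \eqref{eq:mix} to $S=(1-\varepsilon)w+\varepsilon[-W,W]^d$ with $\varepsilon=1/(WZT)$. On every sequence the excess loss is at most $d\ln(1/\varepsilon)+2\varepsilon W\sum_t\|f_t\|_1$. The expectation of this bound is at most
\[
d\ln(WZT)+2=O\big(d^2\ln(dM)+d\ln(BT)\big).
\]
Rounding the entries of $f_t$ within $1/(dWT)$ adds at most $1$, and Section \ref{sec:mix} gives a polynomial-time implementation. This proves (a).

\subsubsection{Necessity of the condition}
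Suppose that \eqref{eq:star} fails. We claim that there is $u\in\ker A$ with $\one_m\cdot u\ne0$ whose discrete coordinates all vanish, except perhaps one, which is a difference of two possible values of the corresponding $y_j$.

If no $h$ satisfies $h\cdot a_k=1$ for all continuous $k$, linear algebra gives such a $u$ supported on the continuous signals. Otherwise fix such an $h$. Some discrete $j\in J$ has $h\cdot a_j\ne1$. Write $a_j=\sum_k\lambda_ka_k$ over continuous $k$, so that $\sum_k\lambda_k=h\cdot a_j\ne1$. Let $u_j$ be a nonzero difference of two values of $y_j$, and let $u_k=-\lambda_ku_j$ for continuous $k$. This proves the claim.

Suppose that $L=g(z)$ almost surely for some function $g$. Then this identity holds for every possible value of the discrete coordinates of $y$, and for Lebesgue-almost every value of the continuous ones. In particular it holds at both $y$ and $y+u$ for some $y$. These two points have the same $z$ and different $L$, a contradiction. Hence $\E\Var(r^*\mid z)>0$. The past is independent of the current period, so \eqref{eq:regret} gives $R(T)\ge2T\,\E\Var(r^*\mid z)$. \qed

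\subsection{Proof of Theorem \ref{th:dyn}}

The upper bound rests on the following lemma, proved in Appendix \ref{ap}. Its bound does not depend on the number or the strength of the signals.

\begin{lemma}\label{lem:weights}
Let $|\varepsilon_0|,\dots,|\varepsilon_m|\le\eta\le\frac14$ be constants and let $D=\varepsilon_0\LPri+\sum_{j=1}^m\varepsilon_jy_j$. The forecast $\sigma(L+D)$ has expected regret at most $5\eta^2$ in one period.
\end{lemma}

\noindent\textbf{Upper bound.}
For $h\in\R^n$ consider the rule with log-odds $\LPri_t+h\cdot(z_t-\LPri_t\one_n)$ in the prior-aware case, and $h\cdot z_t$ in the prior-ignorant case. It has the form in Lemma \ref{lem:weights} with $\varepsilon_j=h\cdot a_j-1$, and with $\varepsilon_0=0$ or $\varepsilon_0=h\cdot\one_n-1$ respectively.

Let $h$ attain $\delta$. Its inner products with the columns lie in $[0,2]$. By Cramer's rule on a maximal nonsingular submatrix, we may take $\|h\|_\infty\le2\cdot n!$. Run the mixture over $[-W,W]^n$ with $W=2\cdot n!+1$. Let $\varepsilon=1/(8\sqrt T)$ and $S=h+[-\varepsilon/n,\varepsilon/n]^n$. If $\delta\le\frac18$, then Lemma \ref{lem:weights} applies to every rule in $S$ with $\eta=\delta+\varepsilon$. By \eqref{eq:mix} the regret is at most
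\[
5(\delta+\varepsilon)^2T+n\ln(nW/\varepsilon)\le10\delta^2T+O\big(n^2\ln(2n)+n\ln T\big).
\]
If $\delta>\frac18$, the constant forecast $\frac12$ has regret at most $T\ln2\le45\delta^2T$. We implement the first forecaster as in Section \ref{sec:mix} and mix it with the constant one, at an additional cost of $O(1)$.

\medskip\noindent\textbf{Lower bound.}
Consider first a prior-aware aggregator, and assume $\delta>0$. Linear programming duality gives $u\in\ker A$ with $\|u\|_1=1$ and $\one_m\cdot u=\delta$. In every period take $\mu=\frac12$, and let $y_j$ be normal with mean $(\omega-\frac12)|u_j|$ and variance $|u_j|$. Such a signal is its own log-likelihood ratio.

Put $g=\sum_j\operatorname{sign}(u_j)y_j$ and $y'=y-gu$. Given $\omega$, the variable $g$ is normal with mean $(\omega-\frac12)\delta$ and variance $1$. It is uncorrelated with $y'$, and hence independent of it. Moreover
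\[
z=Ay',\qquad L=\one_m\cdot y'+\delta g .
\]
By \eqref{eq:regret}, the regret per period is at least $2\,\E\Var(\sigma(L)\mid y',\omega)$. Given $\omega$, the variable $\one_m\cdot y'$ has mean in $[-\frac12,\frac12]$ and variance at most $1$, so it lies in $[-3,3]$ with probability at least $\frac34$. The variable $g$ falls in each of $[-2,-1]$ and $[1,2]$ with probability bounded below, and $\sigma'$ is bounded below on $[-5,5]$. The regret per period is therefore $\Omega(\delta^2)$.

For a prior-ignorant aggregator, apply this construction to $[A\ \one_n]$. The extra signal $y_{m+1}$ is seen by all experts. Conditioning on it gives a structure with matrix $A$ and prior $\sigma(y_{m+1})$, with the same $z$ and $L$. The bound holds on average over the resulting sequence of priors, and hence for some sequence. \qed

\subsection{Proof of Proposition \ref{pro:regret}}

We prove the bounds $\Omega(\min\{T,K\})$ and $\Omega(\ln T)$ separately. The larger of the two gives the claim.

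\medskip\noindent\textbf{Dependence on $K$.}
Let $k=\lfloor K/3\rfloor$, and draw the entries of $\theta_1,\theta_2,\theta_3\in\R^k$ independently and uniformly from $[1,2]$. Then $\theta$ is generic almost surely. Signal $j$ consists of an index $\iota$, uniform on $[k]$ and independent of the state, and a sign that equals $2\omega-1$ with probability $\sigma(\theta_{j,\iota})$. Thus $y_j=\pm\theta_{j,\iota}$, and $x_j$ is a signed unit vector.

In a period $t\le\lceil k/2\rceil$, all three indices are new with probability at least $\frac18$. Given this event and the past, $y_t$ has a fixed density, which does not depend on $k$ and is positive on $[1,2]^3$. Moving along $(1,-1,1)$ changes $L$ and does not change $z$. So under this density $\E\Var(r^*\mid z)$ is a positive absolute constant. By \eqref{eq:regret}, the regret averaged over $\theta$ is $\Omega(\min\{T,K\})$.

\medskip\noindent\textbf{Dependence on $T$.}
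For any $\alpha<0<\beta$ there is a binary signal with log-likelihood ratios $\alpha$ and $\beta$. In state $0$ it gives $\beta$ probability $(1-e^\alpha)/(e^\beta-e^\alpha)$. Fix a generic $\theta\in[3,4]^3$. For $u\in[-\frac12,\frac12]$ take $y_j=c_j+\theta_jx_j$, with $x_j\in\{0,1\}$ and
\[
(c_1,c_2,c_3)=-\tfrac32\one_3+u\,(1,-1,1).
\]
As a function of $x$, the profile $z$ does not depend on $u$, while $L=-\frac92+u+\theta\cdot x$.

The law $P_u$ of $(x,\omega)$ is smooth in $u$, and its sixteen probabilities are bounded below. Hence the relative entropy between $P_u^{\otimes t}$ and $P_{u+\eta}^{\otimes t}$ is $O(t\eta^2)$. For $\eta=c/\sqrt t$ with a small constant $c\le\frac12$, their total variation distance is at most $\frac12$. The aggregator applies the same rule to the data under both laws, while the two optimal forecasts differ by $\Omega(\eta)$ at every $x$. It follows that
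\[
\E_u(r_t-r_t^*)^2+\E_{u+\eta}(r_t-r_t^*)^2=\Omega(1/t).
\]
Integrate over $u\in[-\frac12,0]$ and sum over $t$. By \eqref{eq:regret}, the regret averaged over $u\in[-\frac12,\frac12]$ is $\Omega(\ln T)$. \qed

\subsection{Proof of Proposition \ref{pro:bits}}

\noindent\textbf{The structure.}
Let $\mu=\frac12$. For $j\in\{1,3\}$ draw $\rho_j\in[1/M,2/M]$ and $w_j\in[0,1)^k$, and draw $\theta_2\in[\frac14,\frac12]$, all uniformly and independently. The shared signal is a bit $x_2$. Private signal $j$ is a pair $(N_j,\chi_j)\in\{0,\dots,M-1\}\times\{0,1\}^k$. All signals are uniform in state $0$. Their laws in state $1$ are defined by
\[
y_2=c_2+\theta_2x_2,\qquad y_j=c_j+\rho_j(N_j+w_j\cdot\chi_j)\quad(j=1,3),
\]
where the $c_j$ are normalizing constants. Then $K=2k+3$, $|y_2|\le\frac12$ and $|y_1|,|y_3|\le4$. By Lemma \ref{lem:generic} with $\phi=M$, the structure is $\gamma$-generic with probability at least $1-1/k$.

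Let $\hat w_j$ be $w_j$ truncated to $b$ binary digits. In each period put
\[
\hat y_j=c_j+\rho_j(N_j+\hat w_j\cdot\chi_j+\eta_j)\quad(j=1,3),
\]
with a fresh $\eta_j$ uniform on $[0,2^{-b})$. Then $|\hat y_j-y_j|\le(2/k)2^{-b}$. Define $\hat z$ and $\hat L$ from $(\hat y_1,y_2,\hat y_3)$ by \eqref{eq:bayes}. We give the aggregator $\hat z$ rounded to the nearest multiples of $2^{-b}$. For $k\ge4$ this is within $2^{-b}$ of $z$.

\medskip\noindent\textbf{The test.}
Take two independent subset sum instances, and divide them by $2^b$ to get $(\hat w_j,\xi_j)$ for $j=1,3$. Complete the $\hat w_j$ to a random structure as above. Choose $t\in[T]$ uniformly and simulate the periods before $t$. In period $t$ draw $x_2,N_1,N_3$ uniformly, and use $\xi_j$ in place of $\hat w_j\cdot\chi_j$. Accept with probability $(r_t-\sigma(\hat L_t))^2$. Because of the $\eta_j$, simulating the real numbers with polynomially many bits changes the acceptance probability by $o(1)$.

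Suppose that both instances are subset sums. Then $\xi_j$ differs from $\hat w_j\cdot\chi_j$ by an integer between $0$ and $k$. Shifting $N_j$ by this integer changes its law by at most $k/M=1/k$ in total variation. So period $t$ is within total variation $2/k$ of a true period with state $0$. On a $\gamma$-generic structure, \eqref{eq:regret} and $\mu=\frac12$ give
\[
\frac1T\sum_{t=1}^T\E\big[(r_t-r_t^*)^2\mid\omega_t=0\big]\le\frac{R(T)}T\le c .
\]
The test therefore accepts with probability at most $c+O(1/k)$.

Suppose that both instances are uniform. Given the structure and the past, the variables $\hat y_j-c_j$ are independent and uniform on $[0,\rho_jM)$, where $1\le\rho_jM\le2$. The aggregator's input in period $t$ is a function of the pair $(\hat y_j-c_j+\theta_2x_2)_{j=1,3}$. For either value of $x_2$, this pair has density at least $\frac14$ on $[\frac12,1)^2$. At each point of that square, the two possible values of $\hat L$ lie in $[-9,9]$ and differ by $\theta_2\ge\frac14$. So the test accepts with probability at least an absolute constant $c_0>0$.

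Take $c=c_0/4$. For large $k$ the two acceptance probabilities differ by at least $2c$. Replacing the two instances one at a time gives a test on a single instance with advantage at least $c$.

Finally, the maps $\chi\mapsto w\cdot\chi\bmod2^b$ form a universal hash family, since the difference of two distinct $0/1$ vectors has an entry $\pm1$. By the leftover hash lemma (see \cite{IN}), no test has advantage above $2^{(b-k)/2}$. For large $k$ this forces $b>k/2$. \qed

\appendix

\section{Proofs of the Auxiliary Lemmas}\label{ap}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
Let $N$ be the length of $\alpha$. A nonzero $v$ supported on the fixed entries satisfies the required inequality by assumption. For any other nonzero $v$, condition on the entries that precede its last nonzero coordinate. This gives $\Pro(|\alpha\cdot v|<\varepsilon)\le2\phi\varepsilon$. At most $(3r)^N$ vectors have $\|v\|_\infty=r$. The failure probability is therefore at most $\sum_{r\ge1}2\phi\gamma(3r)^{-2}\le\phi\gamma$.
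\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lll}]
By genericity, the rational relations among numbers $\alpha\cdot v$ are those among the vectors $v$. So a basis has at most $N$ elements. By Cramer's rule, coordinates in it are ratios of minors with a common denominator, and each minor is at most $\Gamma=(NM)^N$ in absolute value.

Relabel the current basis as $\zeta_1,\dots,\zeta_k$ and the next number as $\zeta_0$. Compute integers $g_r$ with $|g_r-2^b\zeta_r|\le2$, and consider the lattice
\[
\Big\{\Big(q,\ \sum_{r=0}^kq_rg_r\Big):q\in\Z^{k+1}\Big\}.
\]
In polynomial time, the algorithm of \cite{LLL} finds a nonzero lattice vector that is at most $2^{k/2}$ times as long as the shortest one. Put $\Lambda=3\cdot2^N(N+1)\Gamma$.

If $\zeta_0$ lies in the span of the basis, there is a nonzero integer relation $q$ with $\|q\|_\infty\le\Gamma$. Its lattice vector has length at most $3\|q\|_1\le3(N+1)\Gamma$. The algorithm then returns a vector of length at most $\Lambda$.

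Conversely, suppose that $q\neq0$ gives a lattice vector of length at most $\Lambda$. Then $|\sum_rq_r\zeta_r|\le2^{-b}(2N+3)\Lambda$. Also $\sum_rq_r\zeta_r=\alpha\cdot v$ for an integer vector $v$ with $\|v\|_\infty\le(N+1)\Lambda M$. Choose $b$ so that
\[
2^{-b}(2N+3)\Lambda<\gamma\,\big(3(N+1)\Lambda M\big)^{-N-2},
\]
which is possible with $b=O(N^2\log(2NM)+\log(1/\gamma))$. Then $\gamma$-genericity forces $v=0$, so $q$ is an exact relation. The basis is independent, so $q_0\ne0$ and the relation gives the coordinates of $\zeta_0$.

Thus we add $\zeta_0$ to the basis exactly when the returned vector is longer than $\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Assume $\eta>0$. Given the signals, the regret is the second-order Taylor remainder of $u\mapsto\ln(1+e^u)$ between $L$ and $L+D$. Since $|(\ln\sigma')'|\le1$, it is at most $\frac12D^2e^{|D|}\sigma'(L)$.

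Let $f_j^\omega$ be the density of $s_j$ in state $\omega$, and put $p_1=\mu\prod_jf_j^1$ and $p_0=(1-\mu)\prod_jf_j^0$. The signals have density $p_0+p_1$, and
\[
\sigma'(L)(p_0+p_1)=\frac{p_0p_1}{p_0+p_1}\le\tfrac12\sqrt{p_0p_1}.
\]
Since $\eta\le\frac14$, we have $e^{|D|}\le e^{|D|/(4\eta)}$. Also $D^2\le(8\eta/e)^2e^{|D|/(4\eta)}$. Hence the expected regret is at most
\[
\frac{16\eta^2}{e^2}\int\big(e^{D/(2\eta)}+e^{-D/(2\eta)}\big)\sqrt{p_0p_1}.
\]
For either sign put $\lambda_j=\frac12\pm\frac{\varepsilon_j}{2\eta}\in[0,1]$. Then
\[
\int e^{\pm D/(2\eta)}\sqrt{p_0p_1}=\mu^{\lambda_0}(1-\mu)^{1-\lambda_0}\prod_{j=1}^m\int(f_j^1)^{\lambda_j}(f_j^0)^{1-\lambda_j}\le1
\]
by H\"older's inequality. The expected regret is thus at most $32\eta^2/e^2\le5\eta^2$.
\end{proof}

\end{document}
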